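# A Short Proof of the Representation Theorem for Reinforced Urn Processes Based on Pitman Sequences.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spanò and Muliere represent a class-recurrent reinforced urn process based on Pitman's sequences as a mixture over independent frequencies and locations. We give a short proof, in which one bijection and backward martingale convergence replace the representation theorems of Pitman and de Finetti. The mixture holds without recurrence. Under class-recurrence, the mixing variables used by the process are almost sure limits of observed statistics. The original statement also asserts that its conditions force class-recurrence. We prove this when every reachable urn almost surely yields infinitely many colors, and show that it is false in general.

*Key words:* Reinforced processes, partial exchangeability, urn schemes, backward martingales

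## 1 Introduction.

Draws from a Pólya urn behave like independent draws from an urn of random composition. Muliere *et al.* (2000) placed such an urn at every site of a countable space and, under recurrence, obtained a mixture of Markov chains. Spanò and Muliere (henceforth SM) extended the model to continuous spaces and to Pitman's urns, which need not be exchangeable. They called the result a P-RUP.

Picture a particle traveling among countably many islands. Each island keeps a record of the points to which it has sent the particle. At the next departure, its urn either repeats one of these points or produces a new one. The main theorem of SM (their Proposition 14) says that a class-recurrent process of this kind can be generated differently. Each island is first given a random list of destinations and frequencies, and the particle then discovers the destinations in order.

The proof in SM combines a recurrence criterion, an argument of Fortini *et al.* (2002), and the representation of partially exchangeable partitions in Pitman (1995, Theorem 6). The last result carries the difficulty. Pitman derived it by de Finetti-type arguments, and Gnedin (2006) sketches a version based on de Finetti's theorem for binary sequences. Kerov (1995) obtained it from an explicit Martin kernel. Gnedin (2026, Section 2) reviews the proofs of Pitman and Kerov.

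Our proof uses none of these results. It has two steps.

1. A repetition of an old color can be slid along a sequence of draws without changing its probability. This gives an identity whose limit yields both the frequencies and the conditional law of the urn.
2. All draws are made before the particle starts. The urns are then independent by construction, and recurrence plays no role.

The ingredients have precedents. The identity is the "ball by ball" rule for finite partitions recorded in Gnedin (2026, Section 2), conditioned also on the later counts. The passage to the limit imitates the backward martingale proof of de Finetti's theorem (Kingman (1978), Aldous (1985)). Drawing moves in advance is the stack construction of Diaconis and Fulton (1991). Independent urns give random environments without recurrence in Pemantle (1988) and Enriquez and Sabot (2002). Our contribution is the short route through these ideas.

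The statement in SM needs two corrections. Its conditions do not always imply class-recurrence, and its uniqueness claim can only concern what the particle actually visits. We give an example for each point and prove the corrected equivalence. When every reachable urn almost surely yields infinitely many colors, we prove the equivalence in its original form.

Section 2 defines the process. Section 3 treats one urn and Section 4 proves the representation. Section 5 deals with recurrence, Section 6 with exchangeable urns, and Section 7 concludes.

## 2 Reinforced Urn Processes with Pitman's urns.

A *partially exchangeable partition probability function* (PEPF) is a non-negative function $p$ of finite sequences $\mathbf n=(n_1,\dots,n_k)$ of positive integers such that

$$p(\emptyset)=1,\qquad p(\mathbf n)=\sum_{j=1}^{k+1}p(\mathbf n+\mathbf e_j).$$

Here $\mathbf n+\mathbf e_j$ increases the $j$-th entry by one, or appends a $1$ if $j=k+1$. The associated prediction rule is

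$$\lambda_j(\mathbf n)=p(\mathbf n+\mathbf e_j)/p(\mathbf n),\qquad j=1,\dots,k+1,$$

as in equation (8) of SM. Counts with $p(\mathbf n)=0$ almost surely never occur, and there $\lambda(\mathbf n)$ may be any probability vector. No symmetry of $p$ is assumed.

Let $S$ be a Polish space with a countable Borel partition into islands $A_0,A_1,\dots$, and fix $x_0\in A_0$. Island $i$ carries a PEPF $p^i$, with rule $\lambda^i$, and a diffuse probability measure $\nu^i$ on $S$. As in Remark 1 of SM, the law of motion is absorbed into $\nu^i$.

Let $X$ be a random sequence in $S$ with $X_0=x_0$, and write $X_{(n)}=(X_0,\dots,X_n)$. The *successors* of island $i$ up to time $n$ are the points $X_{t+1}$ with $t<n$ and $X_t\in A_i$. We denote by

- $r^i_n$ their number, counting repetitions;
- $V^i_1,\dots,V^i_{K^i_n}$ their distinct values, in order of appearance;
- $\mathbf N^i_n=(N^i_{n,j})_j$ the multiplicities of these values, with $N^i_{n,j}=0$ for $j>K^i_n$.

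**Definition 1** *$X$ is a P-RUP if, for all $n$ and $i$, on $\{X_n\in A_i\}$ and with $k=K^i_n$,*

$$\mathbb P(X_{n+1}\in\cdot\mid X_{(n)})=\sum_{j=1}^k\lambda^i_j(\mathbf N^i_n)\,\delta_{V^i_j}+\lambda^i_{k+1}(\mathbf N^i_n)\,\nu^i. \tag{1}$$

*A sequence is class-recurrent if, almost surely, every island it visits is visited infinitely often.*

## 3 Limit frequencies of a single urn.

Number the colors of an urn in order of appearance. A *word* is a finite sequence of positive integers whose letters first occur in the order $1,2,3,\dots$. Let $\mathbf n(w)$ be the vector of letter counts of a word $w$.

The *color sequence* with PEPF $p$ is the sequence $\xi$ defined by $\mathbb P(\xi_{n+1}=j\mid\xi_{(n)})=\lambda_j(\mathbf N_n)$, where $\xi_{(n)}=(\xi_1,\dots,\xi_n)$ and $\mathbf N_n=\mathbf n(\xi_{(n)})$. Let $K_n$ be the number of colors in $\xi_{(n)}$, and put $N_{n,j}=0$ for $j>K_n$. The product of the predictive probabilities telescopes, so for every word $w$ of length $n$

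$$\mathbb P(\xi_{(n)}=w)=p(\mathbf n(w)). \tag{2}$$

The next lemma is Pitman's theorem. The only limit theorem used in its proof is backward martingale convergence: if the $\sigma$-fields $\mathcal H_m$ decrease, then $\mathbb P(B\mid\mathcal H_m)$ converges almost surely for each event $B$.

**Lemma 2** *The limits $P_j=\lim_m N_{m,j}/m$ exist almost surely, and $\sum_jP_j\le1$. With $P=(P_j)_{j\ge1}$ and $k=K_n$,*

$$\mathbb P(\xi_{n+1}=j\mid\xi_{(n)},P)=\begin{cases}P_j,& j\le k,\\ 1-P_1-\dots-P_k,& j=k+1.\end{cases} \tag{3}$$

*Moreover, $K_n\uparrow\kappa(P):=\inf\{k:P_1+\dots+P_k=1\}\le\infty$ almost surely.*

**Proof.** Fix $n$. For $m>n$ let $\mathcal H_m=\sigma(\xi_{(n)},\mathbf N_m,\mathbf N_{m+1},\dots)$, which decreases in $m$. We claim that, on $\{K_n\ge j\}$,

$$\mathbb P(\xi_{n+1}=j\mid\mathcal H_m)=\frac{N_{m,j}-N_{n,j}}{m-n}. \tag{4}$$

Fix a word $w$ of length $n$ containing $j$, and let $n<t\le m\le M$. Take a word of length $M$ that begins with $w$ and has $j$ in place $t$. Remove this $j$ and reinsert it in place $n+1$. For example, with $w=12$ and $j=1$, the word $1234\underline{1}$ becomes $12\underline{1}34$.

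The letter moved is never a first occurrence, so both this move and its reverse take words to words. The move is therefore a bijection onto the words of length $M$ that begin with $w$ and have $j$ in place $n+1$. It preserves $\mathbf N_m,\dots,\mathbf N_M$, and hence probabilities, by (2). Thus

$$\mathbb P(\xi_{(n)}=w,\ \xi_t=j,\ G)=\mathbb P(\xi_{(n)}=w,\ \xi_{n+1}=j,\ G)$$

for every event $G$ determined by $\mathbf N_m,\dots,\mathbf N_M$. As $M$ is arbitrary, $\mathbb P(\xi_t=j\mid\mathcal H_m)=\mathbb P(\xi_{n+1}=j\mid\mathcal H_m)$ on $\{K_n\ge j\}$. Averaging over $t=n+1,\dots,m$ gives (4).

The left side of (4) converges almost surely as $m\to\infty$. So $N_{m,j}/m$ converges on $\{K_n\ge j\}$ for every $n$, and it is identically zero if $j$ never appears. Hence $P$ exists, and clearly $\sum_jP_j\le1$.

Taking each $P_j$ to be the upper limit makes $P$ measurable with respect to every $\mathcal H_m$. Condition (4) on $(\xi_{(n)},P)$ and let $m\to\infty$. Bounded convergence gives the first line of (3), and the second is its complement.

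Finally, by (3), given $P$ the wait from the first occurrence of color $k$ to that of color $k+1$ is geometric with success probability $1-P_1-\dots-P_k$. It is finite exactly when this number is positive, so $K_n\uparrow\kappa(P)$. ∎

We write $\mu^i$ for the law of $P$ when $p=p^i$. This is the measure $\mu_{\lambda^i}$ of SM.

## 4 The representation as a mixture.

Let $Q=(Q_i)_{i\ge0}$ be a family of triplets $Q_i=(K^i,P^i,Y^i)$, where $P^i$ is a sequence of frequencies and $Y^i$ a sequence of locations in $S$. On $\{X_n\in A_i\}$, with $k=K^i_n$, put

$$\chi_Q(X_{(n)},\cdot)=\sum_{j=1}^kP^i_j\,\delta_{V^i_j}+\Big(1-\sum_{j=1}^kP^i_j\Big)\delta_{Y^i_{k+1}}. \tag{5}$$

This is the kernel (35) of SM, without their auxiliary state, which the process never reaches.

**Proposition 3** *For a random sequence $X$ in $S$ with $X_0=x_0$, the following are equivalent.*

*(i) $X$ is a P-RUP.*

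*(ii) Possibly on an extension of the probability space, there are independent triplets $Q_i$, $i\ge0$, such that*

- *(a) $P^i$ has law $\mu^i$ and is independent of $Y^i$, and $K^i=\kappa(P^i)$;*
- *(b) $Y^i_1,Y^i_2,\dots$ are iid with law $\nu^i$;*
- *(c) $\mathbb P(X_{n+1}\in\cdot\mid X_{(n)},Q)=\chi_Q(X_{(n)},\cdot)$ for every $n$.*

*For any such $Q$, almost surely, every island $i$ that is visited infinitely often satisfies*

- *(d) $K^i_n\to K^i$, $\ N^i_{n,j}/r^i_n\to P^i_j$ for all $j$, and $V^i_j=Y^i_j$ for all $j\le K^i$.*

**Proof.** We build one pair $(X',Q')$ with all the stated properties.

Take color sequences $\xi^i$ with PEPFs $p^i$ and locations $Y^i_j$ with laws $\nu^i$, all independent. By diffuseness we may assume that the terms of each $Y^i$ are distinct. Let $P^i$ be the frequencies of $\xi^i$ and $Q'_i=(\kappa(P^i),P^i,Y^i)$. These triplets are independent and satisfy (a) and (b).

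Start $X'$ at $x_0$, and let its $m$-th departure from $A_i$ lead to $Y^i_{\xi^i_m}$. The distinct successors of island $i$ are then $Y^i_1,Y^i_2,\dots$, with the multiplicities of the colors of $\xi^i$. So (d) follows from Lemma 2.

To check (1) and (c), call *itinerary* the list of islands $i_0,\dots,i_n$ of $X'_{(n)}$ together with the colors $j_1,\dots,j_n$ used in its moves. There are countably many itineraries. Fix one of positive probability. Let $w^l$ be the word formed by the $j_t$ with $i_{t-1}=l$, and let $Z=(Y^{i_{t-1}}_{j_t})_{1\le t\le n}$. Following the moves one at a time shows that this itinerary occurs exactly on

$$E=\{\xi^l\text{ begins with }w^l\text{ for every }l\}\cap\{Z\in A_{i_1}\times\dots\times A_{i_n}\}.$$

Put $i=i_n$, and suppose $w^i$ has length $r$ and $k$ colors. On $E$ we have

$$X'_{(n)}=(x_0,Z),\qquad \mathbf N^i_n=\mathbf n(w^i),\qquad X'_{n+1}=Y^i_{\xi^i_{r+1}}.$$

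*Condition on $E$ and $Z$.* These involve only the first $r$ terms of $\xi^i$ and the first $k$ terms of $Y^i$, besides variables of other islands. By independence, $\xi^i_{r+1}$ has law $\lambda^i(\mathbf n(w^i))$, and $Y^i_{k+1}$ is independent of it with law $\nu^i$. So $X'_{n+1}$ has the law (1).

*Condition instead on $E$ and $Q'$.* Now all locations are known, while $\xi^i$ enters only through its first $r$ terms and $P^i$. By independence and Lemma 2, $\xi^i_{r+1}$ has the law (3). So $X'_{n+1}$ has the law (5).

The two answers are functions of $X'_{(n)}$ and of $(X'_{(n)},Q')$ respectively, and these functions do not depend on the itinerary. Summing over itineraries proves (1) and (c) for $(X',Q')$.

If $X$ satisfies (i), it has the law of $X'$, because (1) determines the law. Drawing $Q$ from a regular conditional distribution of $Q'$ given $X'$ yields (ii). If $(X,Q)$ satisfies (ii), it has the law of $(X',Q')$, because (a)–(c) determine the joint law. This gives (i) and (d). ∎

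**Remark 1.** SM state (a) and (b) conditionally on $K^i$. Since $K^i$ is a function of $P^i$, the sequence $Y^i$ remains iid and independent of $P^i$ under this conditioning.

## 5 Recurrence and uniqueness.

### 5.1 The class-recurrent case.

Proposition 14 of SM also involves a set $C$ of islands with the following properties, taken from their Proposition 11:

- (C1) $\nu^i(A_i)<1$ for every $i\in C\setminus\{0\}$;
- (C2) $0\in C$, and $\nu^i\big(\bigcup_{l\in C}A_l\big)=1$ for every $i\in C$;
- (C3) for every $i\in C\setminus\{0\}$ there is $l\in C\setminus\{i\}$ with $\nu^l(A_i)>0$.

It asserts that $X$ is a class-recurrent P-RUP if and only if there are such a set $C$ and almost surely unique independent triplets $Q_i$, $i\in C$, satisfying (a)–(d).

Call $i$ *reachable* if there is a chain $0=i_0,\dots,i_s=i$ with $\nu^{i_{t-1}}(A_{i_t})>0$ for $1\le t\le s$. Let $C^*$ be the set of reachable islands. By (1), a P-RUP almost surely visits no others. Let $Q^\circ$ consist of the set of visited islands and, for each visited $i$, of $K^i$, $P^i$ and $(Y^i_j)_{j\le K^i}$.

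**Proposition 4** *$X$ is a class-recurrent P-RUP if and only if condition (ii) of Proposition 3 holds and, for almost every value of $Q$, the process with rule $\chi_Q$ is class-recurrent. In that case:*

*(1) $C^*$ satisfies (C1)–(C3);*

*(2) almost surely, (d) holds on every visited island, so $Q^\circ$ is a function of $X$ and is almost surely unique;*

*(3) (c) holds on the original probability space, with $Q^\circ$ in place of $Q$.*

**Proof.** An event has probability one exactly when its conditional probability given $Q$ is almost surely one. So the equivalence follows from Proposition 3, and so does (2).

For (1), property (C2) holds by the definition of $C^*$. Given $i\in C^*\setminus\{0\}$, take a shortest chain from $0$ to $i$. Its last link gives (C3). Its islands are distinct, so $X$ follows it with probability $\prod_t\nu^{i_{t-1}}(A_{i_t})>0$. If $\nu^i(A_i)=1$, then $X$ stays in $A_i$ afterwards and visits $A_0$ only once. This contradicts class-recurrence and proves (C1).

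For (3), note that by (d) the successors of a visited island $i$ are exactly the $Y^i_j$ with $j\le K^i$. The visited set is therefore the smallest set that contains $0$ and, along with $i$, the islands of these points. Hence $Q^\circ$ is also a function of $Q$. The kernel (5) depends on $Q$ only through $Q^\circ$, since $Y^i_{k+1}$ has weight zero when $k=K^i$. Conditioning (c) on $(X_{(n)},Q^\circ)$ gives (3). ∎

The equivalence of SM holds in its original form if the urns never run out of colors. This covers Blackwell–MacQueen urns and two-parameter urns with $0\le\alpha<1$ and $\theta>-\alpha$.

**Corollary 5** *Assume that $\kappa(P)=\infty$ holds $\mu^i$-almost surely for every $i\in C^*$. Then $X$ is a class-recurrent P-RUP if and only if there are a set $C$ satisfying (C1)–(C3) and independent triplets $Q_i$, $i\in C$, satisfying (a)–(d) almost surely. One can take $C=C^*$, and the triplets are then almost surely unique.*

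**Proof.** Let $X$ be a class-recurrent P-RUP. A visited island $i$ sends the particle to all of $Y^i_1,Y^i_2,\dots$, and these points almost surely meet every island of positive $\nu^i$-measure. So the visited set is $C^*$, and Proposition 4 gives the claim, including uniqueness.

Conversely, by (C2), (b) and (c), $X$ never leaves the islands of $C$. Adding independent triplets for the other islands, we see from Proposition 3 that $X$ is a P-RUP. On each visited island $K^i_n\to K^i=\infty$, which requires infinitely many visits. ∎

### 5.2 Why the original statement needs correction.

In both examples $A_i=[i,i+1)$, and every urn repeats its first color forever. Thus $K^i=1$ and $P^i=(1,0,0,\dots)$.

**Remark 2.** The conditions of SM do not imply class-recurrence. Let $S=[0,4)$, and let $\nu^0,\nu^1,\nu^2,\nu^3$ be uniform on $A_1,A_2,A_3,A_2$ respectively. The particle visits $A_0,A_1,A_2,A_3,A_2,A_3,\dots$, so it is not class-recurrent. Yet $C=\{0,1,2,3\}$ satisfies (C1)–(C3), and (a)–(c) hold. From time $4$ on, the statistics in (d) equal their limits on all four islands and so determine $Q^\circ$. The "if" parts of Propositions 11 and 14 of SM therefore fail in general.

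**Remark 3.** Uniqueness does not extend to unvisited islands. Let $S=[0,2)$, with $\nu^0$ uniform on $S$ and $\nu^1$ uniform on $A_0$. The particle either stays in $A_0$ or alternates between the two islands, so it is class-recurrent. Property (C2) forces $C=\{0,1\}$. With probability $1/2$, however, $A_1$ is never visited, and then $X$ says nothing about $Y^1_1$.

## 6 Exchangeable urns and mixtures of Markov chains.

The same construction gives the Markov mixture in Proposition 10 of SM. In this section only, we use de Finetti's theorem: an exchangeable sequence in a Polish space is conditionally iid given the almost sure weak limit of its empirical distributions, with that limit as its law.

**Corollary 6** *Let $X$ be a P-RUP in which every $p^i$ is symmetric, and let $Q$ be as in Proposition 3. Define the independent random distributions*

$$F^i=\sum_jP^i_j\,\delta_{Y^i_j}+\Big(1-\sum_jP^i_j\Big)\nu^i.$$

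*Given $(F^i)_{i\ge0}$, $X$ is a Markov chain that moves from any point of $A_i$ according to $F^i$. Almost surely, on each island $i$ visited infinitely often, the empirical distribution of the successors converges weakly to $F^i$.*

**Proof.** Use the construction of Section 4, put $W^i_t=Y^i_{\xi^i_t}$, and drop the index $i$. By Lemma 2, for each Borel set $B$,

$$\mathbb P(W_{t+1}\in B\mid W_1,\dots,W_t,P)=\sum_{j\le K_t}P_j\,\delta_{Y_j}(B)+\Big(1-\sum_{j\le K_t}P_j\Big)\nu(B)\longrightarrow F(B).$$

By the strong law for bounded martingale differences, the frequency of $B$ in $W$ is almost surely $F(B)$. Since $p$ is symmetric, the ties in $W$ form an exchangeable partition whose blocks carry iid locations. So $W$ is exchangeable, and by de Finetti's theorem it is iid with law $F$ given $F$. This also gives the weak convergence.

Given all the $F^i$, the entries $W^i_t$ are thus independent with laws $F^i$. Once the islands $i_0,\dots,i_n$ are specified, the path so far consists of specified entries of this array. Its next point is an unused entry of row $i_n$, which has law $F^{i_n}$. ∎

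## 7 Conclusions.

The representation of a P-RUP reduces to the identity (4) and the independence of the urns. Class-recurrence serves only to recover the mixing variables from the path. Remark 2 shows that (C1)–(C3) do not characterize class-recurrence, and we do not give a general criterion for it in terms of the parameters $(p^i,\nu^i)$.

## References

[1] D. J. Aldous. Exchangeability and related topics. In *École d'été de probabilités de Saint-Flour XIII*, Lecture Notes in Math. 1117, pages 1–198. Springer, 1985.

[2] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49:95–119, 1991.

[3] N. Enriquez and C. Sabot. Edge oriented reinforced random walks and RWRE. *C. R. Math. Acad. Sci. Paris*, 335(11):941–946, 2002.

[4] S. Fortini, L. Ladelli, G. Petris, and E. Regazzini. On mixtures of distributions of Markov chains. *Stochastic Process. Appl.*, 100:147–165, 2002.

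[5] A. Gnedin. Constrained exchangeable partitions. *DMTCS Proc.*, AG:391–398, 2006.

[6] A. Gnedin. Symmetries of random partitions. arXiv:2606.22533, 2026.

[7] S. Kerov. Subordinators and permutation actions with quasi-invariant measure. *Zap. Nauchn. Sem. POMI*, 223:181–218, 1995.

[8] J. F. C. Kingman. Uses of exchangeability. *Ann. Probab.*, 6:183–197, 1978.

[9] P. Muliere, P. Secchi, and S. G. Walker. Urn schemes and reinforced random walks. *Stochastic Process. Appl.*, 88(1):59–78, 2000.

[10] R. Pemantle. Phase transition in reinforced random walk and RWRE on trees. *Ann. Probab.*, 16:1229–1241, 1988.

[11] J. Pitman. Exchangeable and partially exchangeable random partitions. *Probab. Theory Related Fields*, 102(2):145–158, 1995.

[12] D. Spanò and P. Muliere. Reinforced urn processes based on Pitman sequences. Preprint.
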